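# The Query Complexity of Eliciting DNF Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum, Jackson, Sandholm and Zinkevich (2004) proved that dividing $n$ items optimally between two bidders with monotone DNF preferences takes $2^{\Omega(\sqrt n)}$ value or demand queries. They asked whether $2^{O(\sqrt n)}$ queries suffice for formulas of polynomial size. We show that they do not, and that the correct bound is $2^{\Theta(\sqrt n\log n)}$. More generally, for formulas with $m$ terms, where $n\le m\le 2^{\sqrt n}$, the query complexity is $m^{\Theta(\sqrt n)}$. The upper bound is deterministic, uses only value queries, and allows real values. The lower bound holds for boolean preferences against randomized algorithms with demand queries. The same tight bound holds for any number of bidders up to $\sqrt n/\log m$.

**Keywords:** preference elicitation, query learning, combinatorial auctions, monotone DNF, demand queries.

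## 1. Introduction

An auctioneer holds a set $S$ of $n$ items and wishes to divide it among $k$ bidders so as to maximize the sum of their values, the *social welfare*. A bidder's value need not be a sum over items. A traveler, for example, may want a flight only together with a hotel room, and may have no use for a second trip. Such a bidder is described by a list of desired bundles with a value for each, which is the real-valued analog of a monotone DNF formula. The lists are private. In *preference elicitation*, the auctioneer questions the bidders until an optimal allocation can be named.

Learning even a short list exactly can take $2^{\Omega(n)}$ value queries (Angluin, 1988), but the auctioneer may not need the whole list. Blum et al. (2004, Theorems 1 and 2) showed that elicitation for two bidders still requires $2^{\Omega(\sqrt n)}$ queries, even with demand queries. Their Open Problem 1 asks whether this is tight for lists of polynomial length. To our knowledge, neither a better lower bound nor a $2^{o(n)}$ upper bound was known.

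### 1.1 Elicitation and Formula Size

We determine the query complexity up to a constant factor in the exponent. For two bidders with at most $m$ terms each, it is as follows.

| Number of terms | Queries necessary and sufficient |
|---|---|
| $m=\Theta(\sqrt n)$ | $2^{\Theta(\sqrt n)}$ |
| $m=n^c$, for fixed $c>1/2$ | $2^{\Theta(\sqrt n\log n)}$ |
| $n\le m\le 2^{\sqrt n}$ | $m^{\Theta(\sqrt n)}$ |
| $m\ge 2^{\sqrt n}$ | $2^{\Theta(n)}$ |

The lower bound in the first row is that of Blum et al., and the upper bound in the last row is trivial. The other bounds are proved in Sections 3 and 4. In all these ranges, randomization and demand queries together give at most a polynomial saving over deterministic value queries. Section 5 treats more than two bidders.

Both directions come down to one task. To see an unknown term with a value query, the auctioneer must withhold a set of items that meets all the competing known terms and misses the unknown one. We show that for at least one of the two bidders, such a set can be guessed with probability $m^{-O(\sqrt n)}$. We also construct terms for which no better guess exists.

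### 1.2 Related Work

For arbitrary monotone preferences, exponential communication is necessary (Nisan and Segal, 2006). That method cannot give our bounds for short formulas, since a bidder could send an entire boolean formula in $mn$ bits. Indeed, Lahaie and Parkes (2004) elicit DNF preferences with polynomially many queries when prices may be placed on bundles. Blumrosen and Nisan (2009) compare the two kinds of prices. Here, as in Blum et al., prices are placed on items.

Our lower bound keeps the plan of Blum et al., in which known terms always conflict and a hidden partition satisfies both bidders. Grouping items into pairs comes from Angluin's example. The way our terms are made to conflict is adapted from the optimal unambiguous DNFs of Pabbaraju (2026), which sharpen a result of Balodis et al. (2023). There, each term selects half of its own block and reaches into every other block to a depth set by its earliest selected element. Those papers obtain intersecting hypergraphs with one coloring under which all monochromatic hitting sets are large. We need a single system of few terms that works for a random coloring, and that also withstands price queries.

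Our algorithm extracts new terms as Angluin's does. Its strategy of repeatedly shrinking one of two families resembles the clique versus independent set protocol of Yannakakis (1991). For many bidders we adapt the alternating-tree argument of Haxell (1995). The resulting lemma is a multipartite relative of a fractional domination theorem of Harutyunyan et al. (2017).

## 2. Notation and Definitions

A *bundle* is a subset of $S$. An *allocation* is a partition $(X_1,\dots,X_k)$ of $S$, and it is *optimal* if it maximizes $\sum_a f_a(X_a)$, where $f_a$ is the preference function of bidder $a$. We write $[q]=\{1,\dots,q\}$, take $\log$ to base 2, and assume that $n$ is sufficiently large. We use the standard fact that a $q$-element set has at most $(eq/x)^x$ subsets of size at most $x$, for real $0<x\le q$.

**DNF preferences:** A DNF preference is given by bundles $T_1,\dots,T_m$, called *terms*, and values $v_1,\dots,v_m\ge0$. It is the function $f(B)=\max\{v_i:T_i\subseteq B\}$, where an empty maximum is 0. It is *boolean* if every $v_i$ is 1. These preferences are also known as XOR bids.

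**Query types:** A *value query* $B$ returns $f(B)$. A *demand query* is a vector $w$ of non-negative item prices. It returns some bundle maximizing $f(B)-w(B)$, where $w(B)=\sum_{i\in B}w_i$. Our lower bounds are on the worst-case number of queries of a randomized algorithm that may use both types and must output an optimal allocation with probability at least $1/2$.

**Conflicting families:** Families of bundles $F_1,\dots,F_k$ are *conflicting* if there are no pairwise disjoint $T_1\in F_1,\dots,T_k\in F_k$. For $k=2$, this says that every member of $F_1$ meets every member of $F_2$. A set *hits* a family if it meets every member.

## 3. Hardness of DNF Preferences

We begin by isolating the argument of Blum et al. in a form that covers both query types.

**Observation 1** *Let $F_1,\dots,F_k$ be nonempty conflicting families, and let $(X_1,\dots,X_k)$ be a random tuple of pairwise disjoint bundles. Give bidder $a$ the boolean preference with terms $F_a\cup\{X_a\}$. Suppose that for every $a$ and every price vector $w$, the event*
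$$w(X_a)<\min_{T\in F_a}w(T)\tag{1}$$
*has probability at most $\delta$. Then elicitation requires at least $1/(2\delta)-1$ queries.*

**Proof** Fix the coins of an algorithm that makes at most $N$ queries. Run it against reference bidders whose only terms are the $F_a$. This run does not depend on the $X_a$. Let each real bidder give the reference answer whenever that answer is legal.

If (1) fails for a demand query $w$, then the extra term does not raise the maximum utility, so the reference answer is legal. The answer to a value query $B$ changes only if $B$ contains $X_a$ and no member of $F_a$. This implies (1) for the indicator vector of $S-B$.

Finally, the reference output gives some bidder $a$ a bundle $B$ containing no member of $F_a$. All the real bidders can be satisfied at once, so this output is optimal only if $X_a\subseteq B$, which again implies (1). The success probability is therefore at most $(N+1)\delta$. ■

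**Theorem 1** *There is a constant $C$ such that the following holds for $m\ge C\sqrt n\log n$. Even with both value and demand queries, elicitation for two bidders with boolean DNF preferences of at most $m$ terms requires*
$$2^{\Omega\left(\min\left\{n,\ \sqrt n\,\log\frac{m}{\sqrt n\log n}\right\}\right)}$$
*queries. In particular, it requires $m^{\Omega(\sqrt n)}$ queries when $n\le m\le2^{\sqrt n}$.*

The items will be pairs of shoes, and the hidden partition will split every pair at random. Call a set of shoes *unpaired* if it contains no complete pair. Only unpaired sets can miss a hidden term, so we want families that no small unpaired set can hit.

### 3.1 Scanning Orders

Let $q$ be large and let $D=\lfloor 2^{-17}q\rfloor$. Given permutations $\pi_1,\dots,\pi_D$ of $[q]$, we regard $\pi_1(j),\dots,\pi_D(j)$ as the $j$th order in which to scan $[q]$. Put $\Pi_d(j)=\{\pi_1(j),\dots,\pi_d(j)\}$. For $R\subseteq[q]$, call the position $(j,d)$ *$R$-bad* if
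$$16\le d\le D\qquad\text{and}\qquad|\Pi_d(j)-R|<d/2.$$

**Lemma 2** *The permutations can be chosen so that for every $R$ with $|R|\le D/16$, at most $16|R|$ positions are $R$-bad.*

**Proof** Choose them independently and uniformly. Suppose some $R$ violates the claim. For each $j$ that has a bad position, let $\ell_j$ be its largest bad $d$. These numbers sum to more than $16|R|$. Adding them one at a time, we find a nonempty $J\subseteq[q]$ for which $s=\sum_{j\in J}\ell_j$ satisfies $16|R|<s\le16|R|+D\le2D$. Note that $|J|,|R|\le s/16$.

Call the entry $\pi_d(j)$ *wasted* if it lies in $R\cup\Pi_{d-1}(j)$. More than half of the $s$ entries with $j\in J$ and $d\le\ell_j$ are wasted.

For a given $s$, there are at most $2^s(16eq/s)^{s/8}$ choices of $J$, $R$ and $(\ell_j)_{j\in J}$. Fix one, and expose its $s$ entries in order of increasing $d$. Each is uniform over at least $q-s\ge q/2$ values, of which at most $2s$ would waste it. So at least half are wasted with probability at most $2^s(4s/q)^{s/2}$. Since $s/q\le2^{-16}$, the union bound for this $s$ is
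$$\left(8(16e)^{1/8}(s/q)^{3/8}\right)^s\le4^{-s}.$$
The sum over $s\ge1$ is less than 1. ■

### 3.2 Terms That Are Hard to Hit

Fix these permutations. For $H\subseteq[q]$, let $h_j(H)$ be the least $d$ with $\pi_d(j)\in H$, or $\infty$ if there is none.

Take $4q^2$ shoes, arranged in blocks $A_1,\dots,A_q,B_1,\dots,B_q$. Each block consists of $q$ pairs, numbered by $[q]$. To generate a random *$A$-term*, choose $i\in[q]$ and $H\subseteq[q]$ independently and uniformly. If some $h_j(H)$ is infinite, the term consists of all the shoes. Otherwise it consists of

- both shoes of each pair of $A_i$ whose number is in $H$, and
- for every $j$, one shoe from each pair of $B_j$ whose number is in $\Pi_{h_j(H)}(i)$, chosen by an independent fair coin.

A random *$B$-term* is generated in the same way, with the letters $A$ and $B$ exchanged.

**Lemma 3** *Every $A$-term meets every $B$-term. Moreover, let $1\le t\le D/128$, and let $Q$ be an unpaired set with $|Q|\le qt$. Then a random $A$-term is disjoint from $Q$ with probability at least $2^{-70t}$, and so is a random $B$-term.*

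**Proof** Let $T$ be an $A$-term generated from $(i,H)$, and let $U$ be a $B$-term generated from $(j,H')$. Both are nonempty, so we may assume that neither consists of all the shoes. By symmetry, assume $d:=h_j(H)\le h_i(H')$. Then $T$ contains both shoes of pair $\pi_d(j)$ of $A_i$, and $U$ contains one of them.

For the second claim it suffices to consider $A$-terms. Let $R_i$ and $P_j$ be the sets of numbers of the pairs that $Q$ touches in $A_i$ and in $B_j$, respectively. Put $\alpha_d=1$ for $d<16$ and $\alpha_d=2^{1-d/2}$ for $d\ge16$, so that $\sum_{d\ge1}\alpha_d<16$. Define
$$y_i=\sum_{j\in[q]}\ \sum_{d\in[D]:\ \pi_d(i)\in P_j}\alpha_d.$$
Each $\pi_d$ is a permutation, so $\sum_i y_i\le16\sum_j|P_j|$. Hence $\sum_i(16|R_i|+y_i)\le16qt$, and at least half of the indices $i$ satisfy
$$16|R_i|+y_i\le32t.$$

Fix such an $i$. Then $|R_i|\le2t$, so $H\cap R_i=\emptyset$ with probability at least $2^{-2t}$. Condition on this event, which makes $H$ a uniform subset of $[q]-R_i$. Let $Z$ count the positions $(j,d)\in[q]\times[D]$ with $d\le h_j(H)$ and $\pi_d(i)\in P_j$. If $(j,d)$ is not $R_i$-bad, then
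$$\Pr[h_j(H)\ge d]=2^{-|\Pi_{d-1}(j)-R_i|}\le\alpha_d.$$
Lemma 2 now gives $\mathbf E[Z]\le16|R_i|+y_i\le32t$. Thus $Z\le64t$ with probability at least $1/2$.

There are at most $32t\le D/4$ bad positions. Every $j$ therefore has a position with $d\ge D/2$ that is not bad, and so $|\Pi_D(j)-R_i|\ge D/4$. It follows that some $h_j(H)$ is infinite with probability at most $q2^{-D/4}\le1/4$.

So with probability at least $1/4$, all $h_j(H)$ are finite and $Z\le64t$. In that case the term takes a shoe from at most $64t$ pairs touched by $Q$. Since $Q$ is unpaired, each such shoe avoids $Q$ independently with probability $1/2$. Altogether, the term avoids $Q$ with probability at least
$$\tfrac12\cdot2^{-2t}\cdot\tfrac14\cdot2^{-64t}\ge2^{-70t}.\qquad■$$

### 3.3 Few Terms and Demand Queries

We now sample a short list of terms. To handle prices, we arrange that every small unpaired set misses four pairwise disjoint terms of each bidder.

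**Proof of Theorem 1** Let $C=2^{281}$ and $q=\lfloor\sqrt n/8\rfloor$, and put
$$t=\min\left\{\left\lfloor\frac1{281}\log\frac m{\sqrt n\log n}\right\rfloor,\ \left\lfloor\frac D{128}\right\rfloor\right\}\ge1,\qquad L=qt.$$
It suffices to prove a lower bound of $2^{\Omega(L)}$.

Place 16 disjoint copies of the construction of Section 3.2 in a $4\times4$ array. They use $64q^2\le n$ items, and the remaining items appear in no term. A random term of a *row* is the union of independent $A$-terms from its four copies. A random term of a *column* is the union of independent $B$-terms from its four copies. Let $F_1$ consist of $m_0=\lfloor(m-1)/4\rfloor$ independent terms from each row, and let $F_2$ consist of $m_0$ independent terms from each column. Each row shares a copy with each column, so these families are conflicting.

By Lemma 3, a random term of a given row or column avoids a given unpaired set of size $L$ with probability at least $2^{-280t}$. Also,
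$$m_0\,2^{-280t}\ge\tfrac15\,2^t\sqrt n\log n\ge3L\log n.$$
There are at most $n^L$ such sets, and $8n^Le^{-3L\log n}<1$. We can therefore fix $F_1,F_2$ so that every unpaired set of size $L$ is avoided by a term from each row and by a term from each column.

Let $X_1$ contain a random shoe from each pair, chosen independently, and let $X_2$ contain the other shoes. We bound the probability of (1) for bidder 1. The argument for bidder 2 is identical.

Fix prices $w$. In each pair call the higher-priced shoe *dear*, breaking ties arbitrarily. Let $u$ be the total price of the other shoes. Order the $P=32q^2$ pairs by their price differences $\Delta_1\ge\dots\ge\Delta_P$, and put $\Delta_{P+1}=0$. The dear shoes of the first $L$ pairs form an unpaired set. It is avoided by four terms of $F_1$ from different rows, and these terms are pairwise disjoint. Hence
$$\min_{T\in F_1}w(T)\le\frac14\Big(2u+\sum_{p>L}\Delta_p\Big).\tag{2}$$

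Let $N_j$ count the dear shoes that $X_1$ takes from the first $j$ pairs. By Hoeffding's inequality, $N_j\ge j/4$ for all $L<j\le P$, except with probability at most $\sum_{j>L}e^{-j/8}\le9e^{-L/8}$. When this holds, summation by parts gives
$$w(X_1)=u+\sum_j(\Delta_j-\Delta_{j+1})N_j\ \ge\ u+\sum_{j>L}(\Delta_j-\Delta_{j+1})\frac{j-L}4\ =\ u+\frac14\sum_{p>L}\Delta_p.$$
By (2), event (1) then fails. Observation 1 applies with $\delta=9e^{-L/8}$. ■

In this example the optimal welfare is 2 and every suboptimal allocation has welfare at most 1. The bound therefore applies to obtaining anything more than half of the optimum.

It also does not depend on how ties are broken. If the hidden terms are given value $0.9$, then whenever (1) fails, the real and reference bidders demand exactly the same bundles.

## 4. A Matching Elicitation Algorithm

**Theorem 4** *For two bidders with real-valued DNF preferences of at most $m$ terms, an optimal allocation can be found deterministically with $(2+m/\sqrt n)^{O(\sqrt n)}$ value queries.*

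We first reduce elicitation, for any number of bidders, to a guessing problem. We then solve that problem for two bidders.

### 4.1 From Guessing to Elicitation

Given families $F_1,\dots,F_k$, call a set $Q$ a *witness* for an allocation $(X_1,\dots,X_k)$ if, for some $b$, it hits $F_b$ and is disjoint from $X_b$.

**Lemma 5** *Let $p>0$. Suppose that for all conflicting families $F_1,\dots,F_k$ of size at most $m+1$ there is a distribution on sets $Q$ such that, for every allocation, $Q$ is a witness with probability at least $p$. Then DNF preferences with at most $m$ terms can be elicited deterministically with $\mathrm{poly}(n,k,m)\,(m+2)^k/p$ value queries.*

**Proof** There are $k^n$ allocations. By a union bound, $\lceil(1+n\ln k)/p\rceil$ independent samples contain a witness for every allocation with positive probability. Fix such a *test collection* for each tuple of conflicting families. This takes no queries.

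For each bidder we keep a list of known terms with their values, initially just the empty term with value 0. The list defines a preference $f'_a\le f_a$. In one round, consider every tuple in which each $F_a$ consists of the known terms of bidder $a$ whose value is at least some threshold $\theta_a$. There are at most $(m+2)^k$ such tuples. For each one that is conflicting, and each $Q$ in its test collection, ask every bidder for the value of $S-Q$.

Suppose some answer shows $f_a(B)>f'_a(B)$. Go through the items of $B$, deleting each one whose removal leaves $f_a$ unchanged. After at most $n$ queries we have a minimal bundle of that value. It is a term of $f_a$ that is not yet listed with that value. Add it and start a new round. There are at most $km+1$ rounds.

If a round finds no discrepancy, output an allocation that is optimal for $f'_1,\dots,f'_k$. Let $\mathrm{OPT}'$ be its welfare under those functions. Its true welfare is at least $\mathrm{OPT}'$.

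Suppose that some allocation had $\sum_af_a(X_a)>\mathrm{OPT}'$, and take $\theta_a=f_a(X_a)$. The resulting families are conflicting, since a disjoint selection from them would have known welfare above $\mathrm{OPT}'$. So we tested a set $Q$ that hits some $F_b$ and misses $X_b$. But then
$$f_b(S-Q)\ge\theta_b>f'_b(S-Q),$$
and the round would have found a discrepancy. The output is therefore optimal. ■

### 4.2 Guessing a Witness

The idea is as follows. If a term of bidder 1 lies almost entirely in $X_1$, we can afford to guess a subset of it that avoids $X_2$, and use that subset against the terms of bidder 2. If instead many terms of bidder 1 have many items outside $X_1$, a few random items will meet a good fraction of them there.

**Proof of Theorem 4** By Lemma 5, it suffices to achieve $p=(2+m/\sqrt n)^{-O(\sqrt n)}$. Let $K=\lceil\sqrt n\rceil$ and $\beta(s)=\sum_{0\le i\le s}\binom Ki$. For each $T\in F_1$ and $U\in F_2$, fix an item $z(T,U)\in T\cap U$.

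Start with $Q_1=Q_2=\emptyset$. A *move on side $b$* adds a set $Z$ to $Q_b$ and deletes from $F_b$ all members that meet $Z$. As soon as some $F_b$ is empty, output $Q_b$. Give up if a move deletes nothing. Each move is chosen uniformly from four options, namely the two below and their mirror images with the bidders exchanged.

1. Choose $T\in F_1$ uniformly. Let $Z$ be a uniform subset of $T^*=\{z(T,U):U\in F_2\}$. Move on side 2.
2. Draw $K$ items from $S$ independently and uniformly. Choose uniformly among the $\beta(|F_1|)$ ways to keep at most $|F_1|$ of the draws, and let $Z$ be the set of items kept. Move on side 1.

Fix an allocation $(X_1,X_2)$. A move on side $b$ is *good* if $Z\cap X_b=\emptyset$ and it deletes at least a $1/24$ fraction of the current $F_b$. If all moves are good, the output is a witness.

We claim that in every state there is a side $b$ on which a good move is made with probability at least $1/(576\,\beta(|F_b|))$. We will use the fact that a random variable in $[0,1]$ with mean at least $1/12$ is at least $1/24$ with probability at least $1/24$.

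By symmetry, assume that $z(T,U)\in X_1$ for at least half of the pairs in the current $F_1\times F_2$. Call $T$ *strong* if this holds for at least a quarter of the $U\in F_2$. At least a third of $F_1$ is strong, so one of the following cases occurs.

*Case 1: at least a sixth of the members of $F_1$ are strong and have at most $K$ items in $X_2$.* With probability at least $1/24$, we use option 1 and choose such a $T$. Then $Z$ misses $X_2$ with probability
$$2^{-|T^*\cap X_2|}\ge2^{-\min\{K,|F_2|\}}\ge1/\beta(|F_2|).$$
Given this, $Z$ is a uniform subset of $T^*\cap X_1$, so in expectation it meets at least an eighth of $F_2$. The claim follows with $b=2$.

*Case 2: at least a sixth of the members of $F_1$ have more than $K$ items in $X_2$.* We use option 2 with probability $1/4$. Each such member contains a draw lying in $X_2$ with probability at least $1-e^{-K^2/n}>1/2$. So with probability at least $1/24$, the draws lying in $X_2$ meet at least a $1/24$ fraction of $F_1$. At most $|F_1|$ of these draws suffice to meet the same members, and we keep exactly those with probability $1/\beta(|F_1|)$. The claim follows with $b=1$.

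Now let $\rho=23/24$ and define the nondecreasing function
$$\Phi(s)=\prod_{j\ge0:\ \rho^js\ge1}576\,\beta(\rho^js).$$
By the claim and induction on $|F_1|+|F_2|$, all moves are good with probability at least $1/(\Phi(|F_1|)\Phi(|F_2|))\ge\Phi(m+1)^{-2}$.

In $\Phi(m+1)$, there are $O(\log(2+m/K))$ factors whose argument is at least $K$, and each is $2^{O(K)}$. A factor with argument $1\le x<K$ has logarithm $O(1+x\log(eK/x))=O(\sqrt{xK})$. These arguments decrease geometrically, so their logarithms contribute $O(K)$ in total. Hence $\log\Phi(m+1)=O(K\log(2+m/K))$. ■

Combining Theorems 1 and 4 with the trivial algorithm that queries every bundle gives the main result.

**Corollary 6** *For $m\ge\sqrt n\log^2n$, the query complexity of two-bidder elicitation with $m$-term DNF preferences is*
$$2^{\Theta(\min\{n,\ \sqrt n\log(m/\sqrt n)\})}.$$
*This holds for boolean or real values, with or without demand queries, and with or without randomization.*

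## 5. More Than Two Bidders

The constant in the exponent of $m^{O(\sqrt n)}$ turns out to stay bounded even when the number of bidders grows nearly as fast as $\sqrt n$.

**Theorem 7** *Let $2\le k\le n\le m$. For $k$ bidders with DNF preferences of at most $m$ terms,*
$$m^{O(\sqrt n+k+\min\{k,\sqrt n\}\log m)}$$
*deterministic value queries suffice, and $2^{\Omega(\min\{n,(\sqrt n+k)\log m\})}$ value or demand queries are necessary. In particular, the lower bound is tight up to the constant in the exponent when $k\le\sqrt n/\log m$ or $k\ge\sqrt n\log m$.*

### 5.1 A Domination Lemma

The averaging argument of Section 4.2 is replaced by a statement about digraphs. Two vertices are *neighbors* if there is an arc between them in either direction, and a set is *independent* if it contains no two neighbors. We write $N^+(v)$ and $N^-(v)$ for the out-neighbors and in-neighbors of $v$.

**Lemma 8** *Consider a finite digraph with nonempty parts $V_1,\dots,V_r$ and no arcs inside a part. Suppose that no independent set meets every part. Let $\kappa_1,\dots,\kappa_r>0$ have sum at most 1, and write $\kappa(v)=\kappa_a$ for $v\in V_a$. Then there are an index $b$ and weights $\lambda_v\ge0$ on the vertices outside $V_b$ such that*
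$$\sum_v\lambda_v\kappa(v)\le30\qquad\text{and}\qquad\sum_{v\in N^-(u)}\lambda_v\ge1\quad\text{for all }u\in V_b.$$

**Proof** Suppose not, and put $\varepsilon=1/30$. By linear programming duality, each $V_b$ carries a probability measure $\mu_b$ with $\mu_b(N^+(v))\le\varepsilon\kappa(v)$ for every $v$. Let $\mu=\sum_b\mu_b$. For each $a$,
$$\sum_{v\in V_a}\mu(v)\,\mu(N^-(v))=\sum_u\mu(u)\,\mu_a(N^+(u))\le\varepsilon.$$
Discard all $v$ with $\mu(N^-(v))>2\varepsilon$. Each part retains measure at least $1/2$, and from now on we use only retained vertices.

Let $J$ be a largest set of parts met by an independent set, and let $b_0\notin J$. Consider an independent set $M$ consisting of one vertex from each part in $J$, together with a sequence of vertices $x_1,\dots,x_s$, where $s\ge0$. Let $Y_i$ be the set of neighbors of $x_i$ in $M$. Let $I_i$ consist of $b_0$ and the parts that meet $Y_1\cup\dots\cup Y_i$. We call $(M,x_1,\dots,x_s)$ a *configuration* if

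- each $x_i$ lies in a part in $I_{i-1}$ and has no neighbor in $\{x_1,\dots,x_{i-1}\}\cup Y_1\cup\dots\cup Y_{i-1}$,
- each $Y_i$ is nonempty, and
- no part contains more than two of the $x_i$.

The $Y_i$ are then disjoint, so $|I_s|=1+\sum_i|Y_i|>s$. Choose a configuration whose *signature* $(|Y_1|,\dots,|Y_s|,\infty)$ is lexicographically least.

Let $\Gamma=\{x_1,\dots,x_s\}\cup Y_1\cup\dots\cup Y_s$. It has at most $2|I_s|$ vertices, and at most three in any part, so $\sum_{v\in\Gamma}\kappa(v)\le3$. Within the parts in $I_s$, its out-neighbors therefore have measure at most $3\varepsilon|I_s|$, and its in-neighbors have measure at most $4\varepsilon|I_s|$. More than half of these parts contain at most one $x_i$, and their retained measure exceeds $|I_s|/4>7\varepsilon|I_s|$. So one of them contains a vertex $x$ with no neighbor in $\Gamma$. This $x$ has no neighbor in $M$ either, since otherwise appending it would lower the signature.

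Thus the following holds for $i=s$: there is a configuration $(M',x_1,\dots,x_i)$ with the same sets $Y_1,\dots,Y_i$, and a vertex $x'$ in a part in $I_i$ that has no neighbor in $M'\cup\{x_1,\dots,x_i\}$. Take the least $i$ for which it holds.

If $x'\in V_{b_0}$, then $M'\cup\{x'\}$ contradicts the choice of $J$. Otherwise $x'$ shares a part with some $y\in Y_j$, where $j\le i$. Replace $y$ by $x'$ in $M'$, obtaining $M''$. The neighborhoods of $x_1,\dots,x_j$ in $M''$ are $Y_1,\dots,Y_{j-1},Y_j-\{y\}$. If the last set is nonempty, then $(M'',x_1,\dots,x_j)$ is a configuration with a smaller signature. If it is empty, then $(M'',x_1,\dots,x_{j-1})$ and the vertex $x_j$ contradict the choice of $i$. ■

### 5.2 Bounds for Many Bidders

**Proof of Theorem 7** For the upper bound we use Lemma 5. Let $F_1,\dots,F_k$ be conflicting families of size at most $m+1$, and put $\ell=2\ln(16(m+1))$. A *plan* consists of

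- at most one member of each $F_a$, with union $W$,
- a list of at most $240\,\ell\min\{k,\sqrt n\}$ members of the families, with repetition allowed, and
- a number $\sigma\in[n]$.

There are $m^{O(k+\min\{k,\sqrt n\}\log m)}$ plans, and we choose one uniformly. Let $Q$ be the union of $W$, an independent uniform subset of each list entry, and a set containing each item independently with probability $1-e^{-\ell\sqrt n/\sigma}$. It suffices to show that for every allocation $(X_1,\dots,X_k)$, some plan yields a witness with probability $m^{-O(\sqrt n)}$.

Call bidder $a$ *settled* if $X_a$ contains a member of $F_a$. Let $W$ be the union of one such member for each settled bidder. Since the families conflict, the number $r$ of unsettled bidders is positive. For each unsettled $a$, put
$$V_a=\{T\in F_a:\ T\cap W=\emptyset,\ |T-X_a|\le|X_a|/\sqrt n\}.$$
These $r$ families are conflicting. We claim that there are an unsettled bidder $b$ and a list of the permitted length such that

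(a) the sum of $|T\cap X_b|$ over the list is at most $240\,\ell\sqrt n$, and

(b) with probability at least $3/4$, the union of independent uniform subsets of the sets $T-X_b$, for $T$ in the list, hits $V_b$.

If some $V_b$ is empty, take the empty list. Otherwise every unsettled $a$ has $|X_a|\ge\sqrt n$, and so $r\le\min\{k,\sqrt n\}$. Treat the $V_a$ as disjoint vertex sets. For $T\in V_a$ and $U\in V_c$ with $a\ne c$, draw an arc $T\to U$ if $T\cap U\not\subseteq X_c$. Since $X_a\cap X_c=\emptyset$, intersecting terms in different parts are neighbors.

Apply Lemma 8 with $\kappa_a=|X_a|/(2n)+1/(2r)$, obtaining $b$ and $\lambda$. A term $T\in V_a$ with $a\ne b$ has $|T\cap X_b|\le|X_a|/\sqrt n\le2\sqrt n\,\kappa_a$. Hence
$$\sum_T\lambda_T\le60r\qquad\text{and}\qquad\sum_T\lambda_T|T\cap X_b|\le60\sqrt n.$$
Form a list containing each $T$ an independent Poisson number of times, with mean $\ell\lambda_T$. For $U\in V_b$, each copy of an in-neighbor of $U$ gives a subset in (b) that meets $U$ with probability at least $1/2$. So $U$ is missed with probability at most $e^{-\ell/2}$, and $V_b$ fails to be hit with probability at most $1/16$. By Markov's inequality, the list violates each of the length bound, (a) and (b) with probability at most $1/4$. Some list satisfies all three, which proves the claim.

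Complete the plan with $\sigma=\max\{|X_b|,1\}$. Since $W\cap X_b=\emptyset$, property (a) gives
$$\Pr[Q\cap X_b=\emptyset]\ge2^{-240\ell\sqrt n}e^{-\ell\sqrt n}=m^{-O(\sqrt n)}.$$
Conditioning on this event does not affect the choices outside $X_b$. By (b), $Q$ then hits $V_b$ with probability at least $3/4$. Any other $U\in F_b$ either meets $W$, or has $|U-X_b|\ge\sigma/\sqrt n$ and is missed with probability at most $e^{-\ell}$. So $Q$ hits $F_b$ with conditional probability at least $1/2$. This proves the upper bound.

For the lower bound, note that adding bidders with no terms cannot make elicitation easier. Theorem 1 therefore covers $k\le\sqrt n$. For larger $k$, put
$$k'=\min\{k-1,\lfloor n/2\rfloor\},\qquad h=\min\{\lfloor\log m\rfloor,\lfloor n/(2k')\rfloor\}.$$
Take $N=k'h=\Omega(\min\{n,k\log m\})$ pairs of shoes, in $k'$ blocks of $h$ pairs. Let $F_1$ consist of the $N$ pairs. Assign each block to one further bidder, whose family consists of the $2^h$ sets containing one shoe from each pair of that block. These $k'+1$ families are conflicting.

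Let $X_1$ contain a random shoe from every pair, and let each other $X_a$ be the rest of that bidder's block. For $a\ne1$ we have $X_a\in F_a$, so (1) is impossible. For $a=1$, event (1) fails whenever $X_1$ contains two dear shoes, because each costs at least half as much as the cheapest pair. Observation 1 applies with $\delta=(N+1)2^{-N}$. ■

## 6. Conclusions and Open Problems

Eliciting polynomial-size DNF preferences takes $2^{\Theta(\sqrt n\log n)}$ queries. This is far fewer than exact learning needs, but more than the $2^{O(\sqrt n)}$ that Blum et al. asked about. Their lower bound is optimal for the $O(\sqrt n)$-term formulas that they used.

Two narrow ranges of parameters remain unresolved. For $\sqrt n\le m\le\sqrt n\log^2n$, the known exponents differ by a factor of at most $O(\log\log n)$.

**Open Problem 1** *Is Theorem 4 tight when $m/\sqrt n$ tends to infinity arbitrarily slowly?*

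The other gap arises when the number of bidders is close to $\sqrt n$. It comes from the cost of guessing the list in the proof of Theorem 7.

**Open Problem 2** *For $m\ge n$, do $m^{O(\sqrt n+k)}$ queries suffice when $\sqrt n/\log m<k<\sqrt n\log m$?*
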